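# Almost optimal strings for products of linearly shrinking operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much shrinking a product of operators can guarantee per factor when the order of the factors is fixed in advance. Let $U_1,\dots,U_m$ be $\delta$-linearly shrinking cutters on a Hilbert space. Suppose that their fixed point sets are linearly regular, with constant $\sigma\ge3$, with respect to the root mean square of the distances. To halve the distance to the common fixed point set, the cyclic order may need a constant times $m^2\sigma^2$ evaluations, and every order may need a constant times $\sigma^2/\delta^2$. We construct an explicit almost cyclic order, depending only on $m$, which needs at most
$$O\big(\sigma^2(\delta^{-2}+\log^4m)\big)+e^{O(m\log m)}$$
evaluations. Each operator receives two primes and is applied at their multiples. For $\sigma\ge e^{cm\log m}$, with an absolute constant $c$, the bound is optimal up to a factor $O(1+\delta^2\log^4m)$. The inequality behind it requires no regularity. We also apply it to Hölder regular families and to the hybrid steepest descent method.

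**Key Words and Phrases:** linearly shrinking operator, cutter, almost cyclic control, linear regularity, hybrid steepest descent method.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C25.

## 1. Introduction

Let $U_1,\dots,U_m$, $m\ge2$, be quasi-nonexpansive operators on a real Hilbert space $\mathcal H$. Put $C_i:=\operatorname{Fix}U_i$ and suppose that $C:=\bigcap_iC_i\neq\emptyset$. The hybrid steepest descent method
$$u^{n+1}=Tu^n-\lambda_nFTu^n \tag{1.1}$$
solves a variational inequality over $C$ by using, in place of the metric projection $P_C$, an operator $T$ assembled from the $U_i$. Cegielski and Zalas [6] based its convergence on the approximate shrinking property of $T$. For strongly quasi-nonexpansive operators with a boundedly regular family of fixed point sets, they proved that this property passes to convex combinations and products [6, Theorems 4.10 and 4.11]. Their Procedure 7.1 admits products
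$$T=U_{i_k}\cdots U_{i_1} \tag{1.2}$$
along strings $(i_1,\dots,i_k)$ in which indices may be repeated. We study how strong the theorem on products can be made by a good choice of the string.

Suppose that the $U_i$ are cutters which are linearly shrinking, $\|U_ix-x\|\ge\delta d(x,C_i)$, and that
$$d(x,C)^2\le\sigma^2\Phi(x),\qquad\text{where }\ \Phi(x):=\frac1m\sum_{i=1}^md(x,C_i)^2. \tag{1.3}$$
If each index is drawn independently and uniformly at random, then each evaluation multiplies the expected squared distance to $C$ by at most $1-\delta^2/\sigma^2$. For projections this argument is due to Strohmer and Vershynin [12] and Nedić [9]. It does not provide a string which works for all operators and all starting points, because these may be chosen after the string.

The estimates for fixed strings are weaker. Linear convergence is proved in [2, 3, 7]. Under the condition
$$d(x,C)\le\kappa\max_id(x,C_i), \tag{1.4}$$
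Cegielski, Reich and Zalas [5, Section 5] obtained a shrinking constant of order $\delta^2/(m\kappa^2)$ for $U_m\cdots U_1$, which is $\delta^2/(m^2\kappa^2)$ per evaluation. Sun and Ye [13] showed that cyclic projections can be slower than random ones by a factor of order $m^2$. Reordering the constraints is a familiar remedy for linear systems [8, 11], but no single permutation helps for all data. The bounds known to us for deterministic schemes chosen independently of the data lose, for projections, at least a factor of order $m$ against the random order.

We reduce this loss to $O(\log^4m)$, at the price of an additive term which depends only on $m$. The table gives, up to absolute constants and for $\sigma,\kappa\ge3$, the worst-case number of evaluations needed to halve $d(x,C)$.

| String | Cutters under (1.3) | Projections under (1.4) |
|---|---|---|
| cyclic, lower bound | $\sigma^2(\delta^{-2}+m^2)$ | $m^2\kappa^2$ |
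| arbitrary, lower bound | $\sigma^2\delta^{-2}$ | $m\kappa^2$ |
| Definition 3.1, upper bound | $\sigma^2(\delta^{-2}+\log^4m)+e^{O(m\log m)}$ | $m\kappa^2\log^4m+e^{O(m\log m)}$ |

The bounds do not depend on the dimension, and the operators need not be continuous. Because of the additive term, the comparison concerns very ill-conditioned families. In that regime our string is optimal under (1.3) up to an absolute constant whenever $\delta\le\log^{-2}m$.

The paper is organized as follows. Section 2 fixes the terminology. Section 3 defines the string and a random shift adapted to it. Section 4 contains the main inequality (Theorem 4.2). In Section 5 we apply it to products and to method (1.1). The examples of Section 6 give the lower bounds. Two elementary lemmas on sequences are proved in the Appendix.

## 2. Preliminaries

Put $I:=\{1,\dots,m\}$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

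**2.1. Operators.** Let $U:\mathcal H\to\mathcal H$ have a fixed point and let $\rho>0$. The operator $U$ is *$\rho$-strongly quasi-nonexpansive* ($\rho$-SQNE) if
$$\|Ux-z\|^2\le\|x-z\|^2-\rho\|Ux-x\|^2\qquad(x\in\mathcal H,\ z\in\operatorname{Fix}U).$$
Its fixed point set is then closed and convex. A *cutter* is a $1$-SQNE operator; equivalently, $\langle x-Ux,z-Ux\rangle\le0$ for all such $x$ and $z$ (see [4, Chapter 2]). For $\delta\in(0,1]$, we call $U$ *$\delta$-linearly shrinking* ($\delta$-LS) if $\|Ux-x\|\ge\delta d(x,\operatorname{Fix}U)$ for all $x$ (cf. [6, Definition 3.3]). Metric projections are $1$-LS cutters. The *shrinking constant* of the product (1.2) is
$$\operatorname{sh}(T):=\inf_{x\notin C}\frac{\|Tx-x\|}{d(x,C)}.$$

**2.2. Regular families.** We call $\{C_i\}_{i\in I}$ *$\sigma$-regular* if (1.3) holds on $\mathcal H$. This implies (1.4) with $\kappa=\sigma$. Conversely, (1.4) implies (1.3) with $\sigma^2=m\kappa^2$.

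## 3. The sieve control

Let $p=2^{h-1}$ be the least power of two such that $[6p/7,p]$ contains at least $2m$ primes. Choose distinct primes $p_1,q_1,\dots,p_m,q_m$ in this interval and put $P:=\prod_ip_iq_i$. Then $p\ge7m$, and the prime number theorem gives
$$p\lesssim m\log m,\qquad h\lesssim\log m,\qquad P=e^{O(m\log m)}.$$

**Definition 3.1.** A *slot* is a pair $(n,i)\in\mathbb Z\times I$. It is *active* if $p_i\mid n$ or $q_i\mid n$. List the active slots with $n\ge1$ in lexicographic order. Their second coordinates form the *sieve control* $i_1,i_2,\dots$.

Any $p+1$ consecutive values of $n$ carry at most four active slots for each $i$, and any $p$ consecutive values carry at least one. Hence the control is periodic and $4m$-almost cyclic.

Let $\upsilon_M$ be the uniform distribution on $\{0,\dots,M-1\}$. Define probability distributions on $\{0,\dots,p\}$ by
$$\mu_0:=\frac1h\sum_{j=0}^{h-1}\upsilon_{2^j+1},\qquad \mu:=\frac12\upsilon_1+\frac1{16}\mu_0+\frac7{16}\upsilon_p. \tag{3.1}$$
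Put $\Omega_i:=\mathbb Z_{p_i}\times\mathbb Z_{q_i}$. The next lemma is the reason for using two primes. After a *symmetric* random shift of the schedule of $i$, we can find an active slot at a *nonnegative* lag whose distribution does not depend on $i$.

**Lemma 3.2.** *For each $i\in I$ there are, on one probability space, a random element $\xi_i\in\Omega_i$ and random integers $\ell_i(n)$, indexed by the active slots $(n,i)$, with the following properties.*

(i) *$\xi_i$ and $-\xi_i$ have the same distribution. The self-adjoint operator $N_if:=\mathbb Ef(\cdot+\xi_i)$ has all its eigenvalues on mean-zero functions in $[\frac14,\frac34]$.*

(ii) *$\ell_i(n)$ has distribution $\mu$.*

(iii) *If $n'-n$ has the pair of residues $\xi_i$, then $(n'-\ell_i(n),i)$ is active.*

*Proof.* Since $p_i,q_i\in[6p/7,p]$, the measures
$$\mu':=\tfrac12\mu_0+\tfrac72\upsilon_p-2\upsilon_{p_i}-\upsilon_{q_i},\qquad \mu'':=\tfrac12\mu_0+\tfrac72\upsilon_p-\upsilon_{p_i}-2\upsilon_{q_i}$$
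are probability distributions. Let $\varepsilon$ be a fair random sign. Choose $\xi_i=(\alpha,\beta)$ by one of the following rules, all ingredients being independent:

- with probability $\frac12$, take $\alpha=\beta=0$;
- with probability $\frac14$, take $\alpha=\varepsilon\zeta$ with $\zeta\sim\mu'$, and $\beta$ uniform;
- with probability $\frac14$, take $\alpha$ uniform, and $\beta=\varepsilon\zeta$ with $\zeta\sim\mu''$.

This distribution is symmetric. On a nontrivial character, the first rule contributes $\frac12$, one of the other two contributes $0$, and the remaining one contributes a number in $[-\frac14,\frac14]$. This proves (i).

Suppose that $p_i\mid n$. Under the first rule put $\ell_i(n):=0$. Under the second put $\ell_i(n):=\zeta$ if $\varepsilon=1$, and $\ell_i(n):=(n+\beta)\bmod q_i$ if $\varepsilon=-1$. Under the third put $\ell_i(n):=\alpha\bmod p_i$. Then (iii) holds, and the distribution of $\ell_i(n)$ is
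$$\tfrac12\upsilon_1+\tfrac18\mu'+\tfrac18\upsilon_{q_i}+\tfrac14\upsilon_{p_i}=\mu .$$
If $p_i\nmid n$, then $q_i\mid n$, and we interchange the roles of the two primes. $\square$

## 4. The main inequality

In this section $C_1,\dots,C_m$ are arbitrary nonempty closed convex sets. For a sequence $g=(g_t)_{t\in\mathbb Z}$ in a Hilbert space, put
$$[g]^2:=\sum_{j=0}^{h-1}2^{-j}\sum_t\|g_t-g_{t-2^j}\|^2,\qquad \operatorname{osc}_tg:=\max_{|l|\le p}\|g_{t-l}-g_t\|.$$

The cyclic order is slow because many short steps can carry a point between distant sets while the sum of their squares remains small. We bound such motion by comparing an orbit with a randomly shifted copy of itself. The tools are the orthogonal decomposition and the noise operator on a product space (see [10, Chapter 8]), together with dyadic chaining.

**Proposition 4.1.** *Let $n_0<n_1$, and let the points $x(n,i)$, $n\in\mathbb Z$, $0\le i\le m$, satisfy $x(n,0)=x(n-1,m)$. Put $x(n):=x(n,m)$ and, for $i\in I$,*
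$$r(n,i):=x(n,i-1)-x(n,i),\qquad y(n,i):=\tfrac12\big(x(n,i-1)+x(n,i)\big).$$
*Suppose that*

(a) *$r(n,i)=0$ unless $(n,i)$ is active and $n_0<n\le n_1$;*

(b) *$\|x(n,i)-z\|\le\|x(n,i-1)-z\|$ for all $z\in C_i$.*

*Let $E:=\sum\|r(n,i)\|^2$, and let $D$ be the sum of $d(y(n,i),C_i)^2$ over the active slots with $n_0-2P\le n\le n_1+2P$. Then the averages $Y_t:=P^{-1}\sum_{\omega=0}^{P-1}x(t+\omega)$ satisfy*
$$\sum_{t=n_0}^{n_1}\sum_{i\in I}d(Y_t,C_i)^2\lesssim p\,(h^4E+D). \tag{4.1}$$

*Proof.* Put $e(n,i):=P_{C_i}y(n,i)-y(n,i)$. We divide the proof into five steps.

*Step 1. The product space.* Identify $\Omega:=\{0,\dots,P-1\}$, with addition modulo $P$, with $\prod_i\Omega_i$. Give it the uniform probability measure. Define elements of $L^2(\Omega;\mathcal H)$ by
$$x_t(\omega):=x(\omega+t),\quad r_{t,i}(\omega):=r(\omega+t,i),\quad y_{t,i}(\omega):=y(\omega+t,i),$$
where $\omega+t$ is the ordinary sum of integers.

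Let $N_i$ act on the $i$-th coordinate, and let $A_i$ be the average over that coordinate. Put
$$N:=\prod_iN_i,\qquad G_i:=(\operatorname{Id}-A_i)\prod_{b\ne i}N_b .$$
For each $N_i$ choose a real orthonormal eigenbasis containing the constant $1$. The products $\chi$ of these functions form an orthonormal basis of $L^2(\Omega)$. Let $S(\chi)$ be the set of coordinates in which $\chi$ is nonconstant, and write $\hat f(\chi):=\mathbb E\chi f\in\mathcal H$.

Denote by $\nu(\chi)$ and $\nu_i(\chi)$ the eigenvalues of $N$ and $G_i$ on $\chi$. By Lemma 3.2(i), $0<\nu(\chi)\le(3/4)^{|S(\chi)|}$. Moreover, $\nu_i(\chi)=0$ for $i\notin S(\chi)$, and $0<\nu_i(\chi)\le4\nu(\chi)$ otherwise. Therefore
$$|S(\chi)|\,\nu(\chi)\le\tfrac{81}{64},\qquad\sum_i\nu_i(\chi)^2\le21\,\nu(\chi). \tag{4.2}$$
We shall compare the following quantities, which are finite by (a):
$$Q:=\sum_\chi\nu(\chi)[\hat x_\cdot(\chi)]^2,\qquad B:=\sum_i[G_iy_{\cdot,i}]^2,$$
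$$W:=\sum_{t,i,l}\mu(l)\,\langle r_{t,i},N(y_{t-l,i}-y_{t,i})\rangle .$$

*Step 2. Steps made at the same time.* Put $a_t(\chi):=\sum_i\|\hat r_{t,i}(\chi)\|$. Since $y_{t,i}-x_t=\frac12r_{t,i}+\sum_{b>i}r_{t,b}$, we have
$$\|\hat y_{t,i}(\chi)-\hat x_t(\chi)\|\le a_t(\chi). \tag{4.3}$$
The function $r_{t,i}$ vanishes outside an event which depends only on the $i$-th coordinate and has probability at most $7/(3p)\le1/(3m)$. By the Cauchy–Schwarz inequality,
$$\sum_{\chi:\,i\notin S(\chi)}\|\hat r_{t,i}(\chi)\|^2=\|A_ir_{t,i}\|^2\le\frac{\|r_{t,i}\|^2}{3m}.$$
We also have
$$a_t(\chi)^2\le2|S(\chi)|\sum_{i\in S(\chi)}\|\hat r_{t,i}(\chi)\|^2+2m\sum_{i\notin S(\chi)}\|\hat r_{t,i}(\chi)\|^2 .$$
As $\sum_{t,i}\|r_{t,i}\|^2=E$, these estimates and (4.2) give
$$\sum_\chi\nu(\chi)\sum_ta_t(\chi)^2\le4E. \tag{4.4}$$
Every sequence satisfies $[g]^2\le8\sum_t\|g_t\|^2$. Hence (4.3) yields
$$[\hat y_{\cdot,i}(\chi)]^2\le2[\hat x_\cdot(\chi)]^2+16\sum_ta_t(\chi)^2 .$$
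Multiply by $\nu_i(\chi)^2$ and sum over $i$ and $\chi$. By (4.2) and (4.4),
$$B\lesssim Q+E. \tag{4.5}$$

*Step 3. A lower bound for $W$.* Expand $W$ in the basis $\{\chi\}$ and replace each $y_{\cdot,i}$ by $x_\cdot$. By (4.3) and (4.4), this changes $W$ by at most
$$\sum_\chi\nu(\chi)\sum_{t,l}\mu(l)\,a_t(\chi)\big(a_{t-l}(\chi)+a_t(\chi)\big)\le8E .$$
Since $\sum_ir_{t,i}=x_{t-1}-x_t$, Lemma 7.1, applied to each $\hat x_\cdot(\chi)$, gives
$$W\ge\frac Q{64h}-8E. \tag{4.6}$$

*Step 4. An upper bound for $W$.* Take the random objects of Lemma 3.2 independently for different $i$ and independently of $\omega$. Put $\omega':=\omega+(\xi_1,\dots,\xi_m)\in\Omega$. For fixed $\omega$ and $\omega'$, the sum
$$2\sum_{t,i}\big\langle r_{t,i}(\omega)-r_{t,i}(\omega'),\,y_{t,i}(\omega)-y_{t,i}(\omega')\big\rangle$$
is the sum of the successive decrements of $\|x(\omega+t,i)-x(\omega'+t,i)\|^2$. This quantity vanishes for large $|t|$, so the sum is zero. The pair $(\omega,\omega')$ is exchangeable by Lemma 3.2(i). Consequently,
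$$\mathbb E\sum_{t,i}\big\langle r_{t,i}(\omega),\,y_{t,i}(\omega)-y_{t,i}(\omega')\big\rangle=0. \tag{4.7}$$

Condition (b) says that $\langle r(n,i),z-y(n,i)\rangle\le0$ for $z\in C_i$. When $(\omega+t,i)$ is active, put $\ell:=\ell_i(\omega+t)$ and take $z=P_{C_i}y(\omega'+t-\ell,i)$. Summing over these slots and using (4.7), we obtain
$$\mathbb E\sum_{t,i}\big\langle r_{t,i}(\omega),\,y_{t-\ell,i}(\omega')-y_{t,i}(\omega')+e(\omega'+t-\ell,i)\big\rangle\le0. \tag{4.8}$$

If $r_{t,i}(\omega)\ne0$, the slot $(\omega'+t-\ell,i)$ is active by Lemma 3.2(iii), and it is one of those counted in $D$. For each outcome, a slot is selected at most four times, because $0\le\ell\le p$. Thus the terms containing $e$ contribute at most $2\sqrt{ED}$ in absolute value.

It remains to remove the dependence between $\ell$ and $\omega'$. Fix $\omega,t,i$ with $(\omega+t,i)$ active. For any $f$, averaging $f(\omega')$ over the $\xi_b$, $b\ne i$, gives
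$$\Big(A_i\prod_{b\neq i}N_bf\Big)(\omega)+(G_if)(\omega+\xi_i).$$
The first term does not involve $\xi_i$. Let $\tilde\ell$ have distribution $\mu$ and be independent of everything else. Since $\ell$ also has distribution $\mu$,
$$\mathbb E\,y_{t-\ell,i}(\omega')-\sum_l\mu(l)(Ny_{t-l,i})(\omega)=\mathbb E\,\big(G_iy_{t-\ell,i}-G_iy_{t-\tilde\ell,i}\big)(\omega+\xi_i). \tag{4.9}$$
The squared norm of the right-hand side is at most $4\mathbb E(\operatorname{osc}_tg)^2$, where $g:=(G_iy_{\cdot,i})(\omega+\xi_i)$. Among any $3p$ consecutive values of $t$, at most eight make $(\omega+t,i)$ active. Apply Lemma 7.2, sum over $i$, and average over $\omega$. Since $\omega+\xi_i$ is uniform on $\Omega$, the resulting sum of the squared norms of (4.9) is at most $128hB$. Now (4.8) gives
$$W\le\sqrt{128hEB}+2\sqrt{ED}.$$
Together with (4.5) and (4.6), this yields
$$B\lesssim h^{3/2}\sqrt{EB}+h\sqrt{ED}+hE .$$
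Hence $B\lesssim h^3E+h\sqrt{ED}$, and therefore
$$hB\lesssim h^4E+D. \tag{4.10}$$

*Step 5. Points of $C_i$ near $Y_t$.* For given $t,i,\omega$, let $l$ be the integer with $|l|<p_i/2$ and $p_i\mid\omega+t-l$. It depends only on the $i$-th coordinate of $\omega$ and is uniform on a symmetric set. By convexity,
$$Z_{t,i}:=\mathbb E\,P_{C_i}y(\omega+t-l,i)\in C_i .$$
Let $\Pi_i$ be the projection onto the components with $S(\chi)=\{i\}$. The conditional expectation of $f$ given the $i$-th coordinate is $\hat f(1)+\Pi_if$, and $\mathbb E\Pi_if=0$. Thus $Z_{t,i}-Y_t$ is the sum of the four vectors
$$\mathbb E\,e(\omega+t-l,i),\qquad \mathbb E\big(\hat y_{t-l,i}(1)-Y_{t-l}\big),$$
$$\mathbb E\,Y_{t-l}-Y_t,\qquad \mathbb E\big(\Pi_iy_{t-l,i}-\Pi_iy_{t,i}\big)(\omega).$$
For each of them we bound the sum of the squared norms over $n_0\le t\le n_1$ and $i\in I$.

The first sum is at most $pD$. Indeed, for fixed $\omega$, each slot is selected at most $p$ times, and all selected slots are counted in $D$.

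The second sum is at most $4mE\le pE$, by (4.3), (4.4), $\hat x_t(1)=Y_t$ and $\nu(1)=1$.

For the third, put $R_t:=x(t-1)-x(t)$. Then $\sum_t\|R_t\|^2\le mE$ and
$$Y_{t+1}-2Y_t+Y_{t-1}=(R_t-R_{t+P})/P .$$
The vector $Y_{t+l}-2Y_t+Y_{t-l}$ is a sum of $l^2$ translates of this second difference. By the symmetry of $l$, the third sum is at most $m^2p^4E/P^2$. This is at most $E$, because $P\ge(6p/7)^4\ge mp^2$.

By Lemma 7.2, the fourth sum is at most $12hp\sum_i[\Pi_iy_{\cdot,i}]^2$. This is at most $12hpB$, because $\nu_i(\chi)=1$ when $S(\chi)=\{i\}$.

These four bounds and (4.10) prove (4.1). $\square$

Put $k_0:=3m^3P$.

**Theorem 4.2.** *Let $(i_j)$ be the sieve control and let $k\ge k_0$. Suppose that $x^0,\dots,x^k\in\mathcal H$ satisfy $\|x^j-z\|\le\|x^{j-1}-z\|$ for all $z\in C_{i_j}$, $1\le j\le k$. Put*
$$E:=\sum_{j=1}^k\|x^j-x^{j-1}\|^2,\qquad D:=\sum_{j=1}^kd(x^{j-1},C_{i_j})^2 .$$
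*Then there are $y\in\operatorname{conv}\{x^0,\dots,x^k\}$ and $j\le k$ such that*
$$\Phi(y)\lesssim\frac{h^4E+D}k,\qquad\|y-x^j\|^2\lesssim\frac{mP^2E}k. \tag{4.11}$$

*Proof.* Let $L$ be the largest integer such that all active slots with $1\le n\le L$ are among the first $k$. Then $k<7m(L+1)/(3p)$. Hence
$$L\ge m^2pP,\qquad \frac1L\lesssim\frac m{pk}.$$
Index the points by slots, with no movement at inactive slots and $x(0)=x^0$.

Let $0\le n\le L-p$. The times $n+1,\dots,n+p$ carry at most $4m$ steps, and every index occurs among them. Let $E_n$ and $D_n$ be their contributions to $E$ and $D$. The triangle inequality gives
$$\sum_id(x(n),C_i)^2\le8m^2E_n+2D_n .$$
The sum of the right-hand sides over $n$ is at most $8m^2p(E+D)$. We can therefore choose $n_0\in[0,L/4]$ and $n_1\in[L/2,3L/4]$ such that
$$\sum_id(x(n),C_i)^2\lesssim\frac{E+D}P\qquad\text{for } n=n_0,n_1. \tag{4.12}$$

Keep the sequence between $x(n_0)$ and $x(n_1)$, and extend it constantly in both directions. It then satisfies the hypotheses of Proposition 4.1. The midpoint of a step is no farther from $C_{i_j}$ than its initial point. By this and (4.12), the sum of squared distances in that proposition is $\lesssim E+D$. Thus
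$$\sum_{t=n_0}^{n_1}\Phi(Y_t)\lesssim\frac pm(h^4E+D).$$
For the extended sequence, the triangle inequality in $\ell^2$ also gives $\sum_t\|Y_t-x(t)\|^2\le mP^2E$.

There are at least $L/4$ integers $t$ in $[n_0,n_1]$. For one of them, both $\Phi(Y_t)$ and $\|Y_t-x(t)\|^2$ are at most three times their averages. Take $y:=Y_t$ and $x^j:=x(t)$. $\square$

## 5. Products of linearly shrinking operators and applications

Throughout this section the $U_i$ are $\rho$-SQNE and $\delta$-LS, $C\ne\emptyset$, and $(i_j)$ is the sieve control. Put
$$K:=h^4+\delta^{-2}\lesssim\log^4m+\delta^{-2}.$$

**Theorem 5.1.** *Let $k\ge k_0$, $T:=U_{i_k}\cdots U_{i_1}$, $x^0:=x\in\mathcal H$ and $x^j:=U_{i_j}x^{j-1}$.*

(i) *Some $y\in\operatorname{conv}\{x^0,\dots,x^k\}$ satisfies $\Phi(y)\lesssim Kd(x,C)^2/(\rho k)$.*

(ii) *Suppose that $\{C_i\}$ is $\sigma$-regular. Put $\Gamma:=c(\sigma^2K+mP^2)$, with a sufficiently large absolute constant $c$. Then*
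$$\|Tx-z\|^2\le\|x-z\|^2-\frac{\rho k}\Gamma d(Tx,C)^2\qquad(z\in C). \tag{5.1}$$
*Consequently, $\operatorname{Fix}T=C$ and*
$$d(Tx,C)\le\Big(1+\frac{\rho k}\Gamma\Big)^{-1/2}d(x,C),\qquad\operatorname{sh}(T)\ge\frac14\min\Big\{1,\frac{\rho k}\Gamma\Big\}. \tag{5.2}$$

*Proof.* In Theorem 4.2 we have $D\le E/\delta^2$ and
$$\|Tx-z\|^2\le\|x-z\|^2-\rho E\qquad(z\in C).$$
This gives (i). The distances $d(x^j,C)$ do not increase, so under (1.3)
$$d(Tx,C)^2\le2d(y,C)^2+2\|y-x^j\|^2\le\Gamma E/k .$$
This proves (5.1). Taking $z=P_Cx$ gives the first part of (5.2). The second follows from $\|Tx-x\|\ge d(x,C)-d(Tx,C)$ and $1-(1+a)^{-1/2}\ge\frac14\min\{1,a\}$. $\square$

Since $k_0\lesssim mP^2=e^{O(m\log m)}$, this proves the last row of the table in Section 1. Under a Hölder condition, the additive term disappears from the asymptotic estimate.

**Corollary 5.2.** *Let $\tau>1$. Suppose that $d(x,C)^{2\tau}\le\sigma^2\Phi(x)$ on a closed ball which is centered in $C$ and contains $x^0$. Then the iterates $x^k:=U_{i_k}x^{k-1}$ satisfy*
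$$\limsup_kk\,d(x^k,C)^{2\tau-2}\lesssim\frac{\sigma^2K}{\rho(\tau-1)} .$$

*Proof.* Let $k_1\ge k_0$ be a multiple of the period of the control, and put $a_n:=d(x^{nk_1},C)^2$. We may assume that all $a_n$ are positive. The convex hull of the orbit stays in the ball.

On the corresponding block of $k_1$ steps, the sum $E_n$ of the squared steps is at most $(a_n-a_{n+1})/\rho$, which tends to zero. Theorem 4.2 gives
$$\sqrt{a_{n+1}}\le(c\sigma^2KE_n/k_1)^{1/(2\tau)}+O(\sqrt{E_n}).$$
Hence $a_n\to0$ and $a_n\ge a_{n+1}+(1-o(1))\beta a_{n+1}^\tau$, where $\beta:=\rho k_1/(c\sigma^2K)$. It follows that
$$\liminf_n\big(a_{n+1}^{1-\tau}-a_n^{1-\tau}\big)\ge(\tau-1)\beta .$$
Sum over $n$ and use the monotonicity of $d(x^k,C)$. $\square$

We now return to method (1.1). For the best approximation problem in $\mathbb R^d$, the error order $n^{-1/2}$ under a linear error bound is known [1]. The next corollary concerns the dependence of the constant on $m$.

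**Corollary 5.3.** *Let $T$, $k$ and $\Gamma$ be as in Theorem 5.1(ii). Let $F:\mathcal H\to\mathcal H$ be Lipschitz continuous and $\eta$-strongly monotone, and let $u^*\in C$ satisfy $\langle Fu^*,z-u^*\rangle\ge0$ for all $z\in C$. With $\lambda_n:=1/(\eta(n+1))$, method (1.1) satisfies*
$$\limsup_n\,nk\,\|u^n-u^*\|^2\le\Big(\frac\Gamma\rho+2k\Big)\frac{\|Fu^*\|^2}{\eta^2}.$$

Here $nk$ is the number of evaluations of the $U_i$. For cutters and $k=k_0$, the first factor on the right is $O(\sigma^2K)+e^{O(m\log m)}$.

*Proof.* Put $b_n:=\|u^n-u^*\|^2$, $d_n:=d(Tu^n,C)$, $G:=\|Fu^*\|$ and $\gamma:=\rho k/\Gamma$. Let $L_F\ge\eta$ be a Lipschitz constant of $F$, and put $\theta_n:=1-2\eta\lambda_n+2L_F^2\lambda_n^2>0$.

The variational inequality gives $-\langle Fu^*,Tu^n-u^*\rangle\le Gd_n$. Expanding the square in (1.1) and using (5.1), we obtain
$$b_{n+1}\le\theta_n(b_n-\gamma d_n^2)+2\lambda_nGd_n+2\lambda_n^2G^2\le\theta_nb_n+\lambda_n^2G^2\Big(2+\frac1{\gamma\theta_n}\Big).$$
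Since $\theta_n=1-2/n+O(n^{-2})$, the product $\prod_{j\le n}\theta_j^{-1}$ is asymptotic to a positive multiple of $n^2$. Multiplying by this product and summing gives $\limsup_nnb_n\le(2+1/\gamma)G^2/\eta^2$. $\square$

## 6. Examples

All examples lie in $\mathbb R^2$ and have $C=\{0\}$. We use the inequality
$$\sin^2(\varphi-\alpha)+\sin^2(\varphi-\beta)\ge1-\cos(\alpha-\beta)=2\sin^2\frac{\alpha-\beta}2, \tag{6.1}$$
valid for $|\alpha-\beta|\le\pi/2$.

**Example 6.1.** (*Arbitrary strings of cutters*) Let $\sigma\ge3$, and choose $\theta\in(0,\pi/2)$ with $\sin^2(\theta/2)=3/(2\sigma^2)$. Let $\lfloor m/2\rfloor$ of the sets be the ray at angle $0$, and let the others be the ray at angle $\theta$. Each ray occurs at least $m/3$ times, so the family is $\sigma$-regular by (6.1).

Outside the closed sector between the rays, put $U_i:=P_{C_i}$. Let $x$ lie in the sector and make the angle $\psi$ with $C_i$. Turn the ray through $x$ toward $C_i$ by the angle $\arcsin(\delta\sin\psi)$, and let $U_ix$ be the projection of $x$ onto the turned ray. The line containing that ray separates $x$ from $C_i$, and $\|U_ix-x\|=\delta d(x,C_i)$. Thus $U_i$ is a $\delta$-LS cutter with fixed point set $C_i$.

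The sector is invariant, and in it
$$\|U_ix\|^2\ge(1-6\delta^2/\sigma^2)\|x\|^2 .$$
Hence every control, even an adaptive one, needs $\gtrsim\sigma^2/\delta^2$ evaluations to halve the distance. Moreover, a product $T$ of $k$ factors induces a continuous self-map of the interval of angles $[0,\theta]$. At a fixed point of this map we obtain
$$\operatorname{sh}(T)\le\min\{1,\,6k\delta^2/\sigma^2\}. \tag{6.2}$$

**Example 6.2.** (*Arbitrary strings of projections*) Fix a string of length $k$ and $\kappa\ge3$. Choose $\theta\in(0,\pi/2)$ with $\sin(\theta/2)=1/\kappa$. Some index $j$ occurs at most $k/m$ times. Let $C_j$ be the line at angle $\theta$, and let all other sets be the horizontal axis. Then (1.4) holds by (6.1).

Start at a nonzero $x\in C_{i_k}$. The orbit changes lines at most $2k/m$ times, so $Tx=ax$ with $1\ge a\ge(\cos^2\theta)^{\lfloor k/m\rfloor}$. Therefore
$$\operatorname{sh}(T)\le1-a\le\frac{4k}{m\kappa^2}.$$

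**Example 6.3.** (*Cyclic control*) We give an elementary instance of the slowdown studied in [13]. Let $\sigma\ge3$ and $\theta:=\pi/(\sqrt2\sigma)\le\pi/4$. Let $C_i$ be the line at angle $\theta_i:=\theta\cos(2\pi i/m)$.

We have $\sum_i\theta_i=0$ and $\sum_i\theta_i^2\ge m\theta^2/2$. Also, $1-\cos a\ge4a^2/\pi^2$ for $|a|\le\pi/2$. For $\|x\|=1$, (6.1) therefore gives
$$\Phi(x)\ge\frac1{2m^2}\sum_{i,j}\big(1-\cos(\theta_i-\theta_j)\big)\ge\frac{2\theta^2}{\pi^2}=\frac1{\sigma^2}.$$
Thus (1.3) holds, and so does (1.4) with $\kappa=\sigma$.

Consecutive angles differ by at most $2\pi\theta/m$. Starting from $C_m$, each cyclic projection multiplies the norm by at least $1-\pi^4/(m^2\sigma^2)$. For $T=(P_{C_m}\cdots P_{C_1})^n$ and $k=mn$, it follows that
$$\operatorname{sh}(T)\le\frac{\pi^4k}{m^2\sigma^2}.$$
Relabeling the lines gives the same bound for any fixed permutation.

These examples prove the first two rows of the table. Combined with Theorem 5.1, they give the following conclusion.

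**Corollary 6.4.** *For a string $w$, let $\Lambda(w)$ be the infimum of $\operatorname{sh}(T)$ over all Hilbert spaces and all $m$-tuples of $\delta$-LS cutters whose fixed point sets have a common point and are $\sigma$-regular. Let $\sigma\ge\sqrt mP$ and $k\ge k_0$. If $w^*$ consists of the first $k$ terms of the sieve control, then*
$$\max_{w\in I^k}\Lambda(w)\lesssim(1+\delta^2\log^4m)\,\Lambda(w^*).$$

*Proof.* Here $\Gamma\lesssim\sigma^2K$. Compare (5.2) with (6.2). $\square$

**Remark 6.5.** We do not know whether the factor $\log^4m$ can be removed. Nor do we know whether another control gives the same leading term with an additive term that is polynomial in $m$.

## 7. Appendix

Let $g=(g_t)_{t\in\mathbb Z}$ be a sequence in a real Hilbert space with finitely many nonzero increments.

**Lemma 7.1.** *With $\mu$ given by (3.1),*
$$\sum_{t,l}\mu(l)\langle g_{t-1}-g_t,\,g_{t-l}-g_t\rangle\ge\frac{[g]^2}{64h}.$$

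*Proof.* Put $R_t:=g_{t-1}-g_t$ and $\gamma(s):=\sum_t\langle R_t,R_{t-s}\rangle$. For $M\ge0$,
$$\sum_{l=0}^M\sum_t\langle R_t,g_{t-l}-g_t\rangle=\sum_{s=0}^{M-1}(M-s)\gamma(s)=\frac12\sum_t\|g_{t-M}-g_t\|^2+\frac M2\gamma(0).$$
Thus each uniform distribution in (3.1) makes a nonnegative contribution. The distribution $\upsilon_{2^j+1}$ contributes at least $2^{-j-2}\sum_t\|g_t-g_{t-2^j}\|^2$, and its weight in $\mu$ is $1/(16h)$. $\square$

**Lemma 7.2.** *If $J\subseteq\mathbb Z$ has at most $s$ elements among any $3p$ consecutive integers, then*
$$\sum_{t\in J}(\operatorname{osc}_tg)^2\le4hs\,[g]^2 .$$

*Proof.* Fix $t$, and put
$$b_j^2:=2^{-j}\sum_{t-2p<v\le t+p}\|g_v-g_{v-2^j}\|^2,\qquad M_j(v):=2^{-j}\sum_{l=0}^{2^j-1}g_{v-l}.$$
For $|v-t|\le p$ and $j<h$, the Cauchy–Schwarz inequality gives
$$\|M_j(v)-M_j(v-2^j)\|\le b_j,\qquad\|M_{j+1}(v)-M_j(v)\|\le b_j/2 .$$
Let $v,v'\in[t-p,t+p]$ with $0\le v-v'\le p$. Write $v-v'=\sum_{j<h}\varepsilon_j2^j$ with $\varepsilon_j\in\{0,1\}$, and put $v_j:=v-\sum_{l<j}\varepsilon_l2^l$.

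Pass successively from $M_j(v_j)$ to $M_j(v_{j+1})$ and then to $M_{j+1}(v_{j+1})$. This gives $\|g_v-M_h(v')\|\le\frac32\sum_{j<h}b_j$. We also have $\|M_h(v')-g_{v'}\|\le\frac12\sum_{j<h}b_j$. Hence
$$(\operatorname{osc}_tg)^2\le4h\sum_{j<h}b_j^2 .$$
Sum over $t\in J$. Each integer belongs to at most $s$ of the intervals $(t-2p,t+p]$. $\square$
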